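# Learning Second-Best Mechanisms That Never Run a Deficit

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a matching market with $d$ risk-neutral agents, independent types in $[0,h]$, and an arbitrary downward-closed constraint that allows at most $r$ trades. Existing learners for the second-best gains from trade balance the budget only on average. We determine, up to logarithmic factors, the worst-case cost of balancing it exactly.

For every $\varepsilon\ge Chr^{2/3}\log^5 d$, we learn from $\widetilde O(drh^2/\varepsilon^2)$ samples per agent a mechanism that is, with high probability, within $\varepsilon$ of the second best. Whatever the samples, the mechanism is dominant-strategy truthful in expectation over its lottery. It is also individually rational and exactly budget balanced in every outcome.

The sample bound is optimal up to logarithms, and so is the accuracy threshold: in some markets with $d=O(r^2)$, every such mechanism loses $\Omega(hr^{2/3})$ even when the distributions are known. Requiring truthfulness for each realization of the lottery can force a loss of $\Omega(hr)$.

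## 1 Introduction

A matching market has buyers $B$, sellers $S$, and a public downward-closed family $\mathcal F$ of matchings in a bipartite graph. There are $d$ agents, and the largest feasible matching has $r$ edges. Values and costs are private, lie in $[0,h]$, and follow a product distribution $D$. Efficient trade generally needs a subsidy (Myerson & Satterthwaite, 1983). The standard benchmark is therefore the *second best* $\mathrm{SB}(D)$: the largest expected gains from trade (GFT) under Bayesian incentive compatibility (BIC), interim individual rationality (IR), and nonnegative expected revenue.

Anonymous (2027) shows that $\widetilde\Theta(drh^2/\varepsilon^2)$ samples per agent are necessary and sufficient to come within $\varepsilon$ of this benchmark. The learned mechanism is dominant-strategy incentive compatible (DSIC) and ex-post IR. Its budget guarantee is weaker. The platform must cover deficits on individual profiles, and with unrepresentative samples it may lose money on average.

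In bilateral trade this weakness is unavoidable, because DSIC, ex-post IR and exact balance leave essentially only posted prices (Hagerty & Rogerson, 1987). A market with many trades might pay for some of them out of others. Two obstacles stand in the way. The feasibility constraint correlates payments, so revenue need not concentrate. Moreover, agents can manipulate a rule that cancels trade when money runs short. We ask: *To what accuracy, and from how many samples, can the second best be learned by a mechanism that never runs a deficit?*

| Setting | Incentives, IR | Budget | Guarantee | Samples |
|---|---|---|---|---|
| Double auction (McAfee, 1992) | DSIC, ex post | no deficit | first best $-\,h$ | none |
| Bipartite graph (Babaioff et al., 2018) | BIC, ex post | no deficit | $\mathrm{SB}/4$ | known prior |
| Downward-closed (Bei et al., 2026) | BIC, interim | exact | first best$/2$ | known prior |
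| Downward-closed (Anonymous, 2027) | universal DSIC, ex post | on average | $\mathrm{SB}-\varepsilon$ | $\widetilde\Theta(drh^2/\varepsilon^2)$ |
| Downward-closed, $\varepsilon=\widetilde\Omega(hr^{2/3})$ (Theorem 1.1) | DSIC, ex post | exact | $\mathrm{SB}-\varepsilon$ | $\widetilde\Theta(drh^2/\varepsilon^2)$ |

Table 1: Guarantees under different budget requirements.

### 1.1 Our Contributions

Call a mechanism *safe* if it is DSIC in expectation over its lottery and, for all reports and all lottery outcomes, truthful agents have nonnegative utility and transfers sum to zero. Safety does not refer to any distribution. Agents who do not trade may receive money.

**Theorem 1.1.** *There are universal constants $C,c>0$ such that the following hold.*

1. *In every market, for $Chr^{2/3}\log^5d\le\varepsilon\le hr$ and $\gamma\in(0,1)$, there is a learner using $\widetilde O(drh^2/\varepsilon^2)$ samples per agent whose output is always safe. For every Borel product distribution $D$ with types in $[0,h]$, its GFT is at least $\mathrm{SB}(D)-\varepsilon$ with probability $1-\gamma$.*
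2. *For all $r\ge9$, $d\ge2r$ and $\varepsilon\le chr$, there is a market in which this guarantee, with $\gamma=1/3$, requires $\Omega(drh^2/\varepsilon^2)$ samples per agent.*
3. *For infinitely many $r$, there are a market with $d=O(r^2)$ and a known product distribution on which every safe mechanism has GFT at most $\mathrm{SB}(D)-chr^{2/3}$.*

Here $\widetilde O$ hides powers of $\log d$ and $\log(1/\gamma)$. Thus, if $r\to\infty$ and $d=r^{O(1)}$, imposing all three constraints ex post has vanishing cost per feasible trade. This holds without any competition among agents, and even when the second best is far below the first best. Part 3 is a worst-case statement, and particular constraints may permit better accuracy.

**Concentration from thinning.** We remove a random $\delta$ fraction of the agents before matching by learned scores. The types of removed agents are independent of the thresholds they would have faced. This makes a weighted sum of GFT and revenue concentrate under every feasibility constraint. Only threshold probabilities need to be estimated, which gives the optimal sample bound.

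**A stable revenue certificate.** One report can change every other payment. We add noise so that revenue, averaged over the lottery, is nearly a difference of two optimal matching values divided by $2\delta^2$. One report moves this certificate by at most $h/\delta^2$, on every profile. The mechanism covers any certified shortfall by shifting probability to profitable posted prices. Balancing $h/\delta^2$ against the cost $\delta hr$ of the noise gives the exponent $2/3$.

**The lower bound.** A random code yields a market with $k$ trades whose information rents fluctuate by $\Theta(k)$. Suppressing the fluctuation costs constant GFT. With $k^2$ copies, both suppressing it and financing it cost $\Omega(k^2)=\Omega(r^{2/3})$.

### 1.2 Related Work

**Budget balance in two-sided markets.** Expected balance can be converted into exact balance under Bayesian incentives and interim IR (Börgers & Norman, 2009; Brustle et al., 2017). The conversion does not preserve DSIC or ex-post IR. Trade reduction keeps both and avoids deficits, but its efficiency relies on large classes of interchangeable agents (McAfee, 1992; Babaioff et al., 2018). Yenmez (2026) computes the outside budget that fully efficient trade needs on a network. Bei et al. (2026) prove that the second best is at least half of the first best, so our safe mechanism also obtains half of the first best, less $\varepsilon$. Our edge-by-edge payment accounting follows Babaioff et al. (2026) and Liu et al. (2026).

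**Learning and stability in mechanism design.** Shi et al. (2026) learn the bilateral second best. The closest work is Anonymous (2027). From it we take the model, the use of learned Lagrangian scores, a logarithmic comparison of revenue with GFT, and the rare-buyer stars used for part 2. Our proofs do not invoke its theorems.

Several other ingredients have precedents. We choose the multiplier with the exponential mechanism of McSherry & Talwar (2007). Our probes adapt the self-resampling of Babaioff et al. (2015), which estimates payments. The thinning argument is a form of decoupling by random selectors (de la Peña & Giné, 1999). Paying the surplus to an excluded agent is a standard device (Faltings, 2004).

## 2 Preliminaries

### 2.1 Model and Benchmark

Scale so that $h=1$, and let $A=B\cup S$. Put $y_i=v_i$ for a buyer with value $v_i$, and $y_j=1-c_j$ for a seller with cost $c_j$. Let $\pi_i$ be buyer $i$'s payment, and let $\pi_j$ be seller $j$'s trade indicator minus her receipt. Under a matching $N$, agent $a$ has utility $y_a\mathbf 1\{a\text{ trades}\}-\pi_a$, and revenue is $\sum_a\pi_a-|N|$. Edge $e=(i,j)$ has gain $g_e(y)=y_i+y_j-1$.

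We write $\mathrm{gft}(y)$ and $\mathrm{rev}(y)$ for expectations over the lottery, and $\mathrm{GFT}_D$ and $\mathrm{Rev}_D$ when types are also averaged. The first best at $y$ is $\mathrm{fb}(y)=\max_{N\in\mathcal F}\sum_{e\in N}g_e(y)$. Incentive and participation constraints apply to all types in $[0,1]$.

Through Section 4, fix an integer $8\le K\le r^{1/3}$ and set
$$\delta=1/K,\qquad \mathbb G=\{0,\delta,\dots,1\},\qquad \eta=\delta r/d .$$
Then $\delta^{-2}\le\delta r$ and $\sqrt r\le\delta r$. All samples and reports are rounded down to $\mathbb G$, and a *profile* is an element of $\mathbb G^A$. We also delete the edges of one agent $a_0$, who will receive the surplus. The benchmark $\mathrm{SB}=\mathrm{SB}(D)$ always refers to the original market and unrounded types.

**Matching by bids.** Suppose each agent either has a bid $b_a\le1$ or is absent. Let $W(b)$ be the maximum of $\sum_{(i,j)\in N}(b_i+b_j-1)$ over feasible matchings of present agents. Break ties by minimum cardinality and then by a fixed order. Selected edges then have positive weight, and raising a matched agent's bid leaves the matching unchanged. As a function of one bid, $W$ equals a constant plus $[b_a-\tau]_+$, for some $\tau\le\infty$.

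The *sensitivity* of a function is the most that it changes when one report changes. Removing an agent lowers $W$ by at most the weight of her edge. Hence, if each bid depends only on its owner's report, $f=W$ has sensitivity at most $1$ and satisfies $\sum_a(f-\inf_{y_a}f)\le2f$. Averages of such functions have the same properties. For nonnegative $f$ with these properties and independent coordinates, McDiarmid & Reed (2006) give
$$\Pr[|f-\mathbb Ef|\ge v]\le2\exp\!\Big(-\frac{v^2}{4\,\mathbb Ef+4v}\Big).\tag{2.1}$$

### 2.2 Edge Rules

An *edge rule* maps profiles to random feasible matchings so that each edge probability $x_e(y)$ is nondecreasing in both endpoints' reports and vanishes when $g_e(y)\le0$. Matching by bids is an edge rule if each bid is nondecreasing in, and at most, its owner's report.

Under threshold payments, revenue is the sum over edges of
$$\mathrm{rev}_e(y)=g_e(y)x_e(y)-\sum_{a\in e}\ \delta\!\!\sum_{z\in\mathbb G,\,z<y_a}\!\!x_e(z,y_{-a}).\tag{2.2}$$
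Monotonicity gives $-x_e\le\mathrm{rev}_e\le g_ex_e$, so $|\mathrm{rev}|\le r$.

**Lemma 2.1.** *An edge rule with $\mathrm{rev}(y)\ge0$ on every profile has a safe implementation. Its gains at the unrounded types are at least $\mathrm{gft}(y)$.*

We will mix edge rules $x^k$ using probabilities $w_k(y)$ that depend on the reports. Let $\underline w_{k,e}(y)$ be the minimum of $w_k$ over the reports of the endpoints of $e$, with other reports fixed. The *trimmed mixture* runs rule $k$ with probability $w_k(y)$ and keeps each selected edge $e$ with probability $\underline w_{k,e}/w_k$.

**Lemma 2.2.** *The trimmed mixture is an edge rule, with $\mathrm{rev}_e=\sum_k\underline w_{k,e}\,\mathrm{rev}^k_e$. If $w_k-\underline w_{k,e}\le\zeta_k$ at $y$ for all $k,e$, then*
$$\mathrm{rev}(y)\ge\sum_kw_k(y)\,\mathrm{rev}^k(y)-\mathrm{fb}(y)\sum_k\zeta_k,$$
*and the same inequality holds for $\mathrm{gft}$.*

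All proofs appear in the appendices.

## 3 Learning a Stable Frontier

Let $\widehat D_a$ be the empirical distribution of agent $a$'s $m$ samples, mixed with weight $1/(2d)$ of the uniform distribution on $\mathbb G$. Let $T_a(p)$ and $\widehat T_a(p)$ be the probabilities of $y_a\ge p$ under $D$ and $\widehat D_a$. Take
$$m=\Big\lceil\frac{4d}{\delta^2r}\ln\frac{2d(K+1)}\gamma\Big\rceil .$$
By Bernstein's inequality and a union bound, with probability at least $1-\gamma$,
$$|\widehat T_a(p)-T_a(p)|\le\delta T_a(p)+\eta\qquad\text{for all }a\in A,\ p\in\mathbb G.\tag{3.1}$$

**Scores.** For $t\in\mathbb G$, consider the objective $(1-t)\,\mathrm{GFT}+t\,\mathrm{Rev}$. Define
$$L_a(p)=\mathbb E_{\widehat D_a}\big[((1-t)y_a+tp)\mathbf 1\{y_a\ge p\}\big].$$
Following Myerson (1981), take the least nondecreasing concave majorant of the origin and the points $(\widehat T_a(p),L_a(p))$. The score $s_a(z)$ is its slope on $[\widehat T_a(z+\delta),\widehat T_a(z)]$.

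A *breakpoint* is a positive $p\in\mathbb G$ with $s_a(p)>s_a(p-\delta)$. Let $\mu_a(z)$ be the $\widehat D_a$-mean type on the level set of $s_a$ containing $z$. Both $s_a$ and $\mu_a$ are nondecreasing and depend on $t$. Put $W_t(y)=W\big((s_a(y_a))_a\big)$.

**Lemma 3.1.** *For every sample, $0\le s_a(z)\le z$. Under (3.1), the following also hold.*

*(a) At every breakpoint $p$, each of*
$$((1-t)y_a+tp-s_a(y_a))\mathbf 1\{y_a\ge p\},\qquad (y_a-\mu_a(y_a))\mathbf 1\{y_a\ge p\}$$
*has $D$-expectation at most $2\delta T_a(p)+2\eta$ in absolute value.*

*(b) Every feasible BIC, interim-IR mechanism $M$ for the original market satisfies*
$$\mathbb E_DW_t\ge(1-t)\,\mathrm{GFT}_D(M)+t\,\mathrm{Rev}_D(M)-9\delta r .$$

**The noisy rule $x^t$.** Draw independent global parameters $\theta\sim U[0,\delta]$ and $\rho\sim U[0,1]$, and set
$$\sigma_a(z)=(1-\theta)s_a(z)+\theta\mu_a(z)-\delta(1+\ln d).$$
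Given these parameters, draw independently for each agent:

- $\xi_a$, the minimum of $\delta\ln d$ and an exponential variable of mean $\delta$;
- $z_a$, uniform on $\mathbb G\setminus\{1\}$;
- $\chi_a$, Bernoulli with mean $\rho$;
- a role from the following table.

| Role | Probability | Bid |
|---|---|---|
| regular | $1-4\delta$ | $\sigma_a(y_a)+\xi_a$ |
| absent | $\delta$ | none |
| upper probe | $\delta$ | $\sigma_a(y_a)+\chi_a\xi_a$ |
| lower probe | $2\delta$ | $\sigma_a(\min\{y_a,z_a\})+(1-\chi_a)\xi_a$ |

We call all this randomness the *seed*. The rule $x^t$ matches by these bids. Each bid is nondecreasing in $y_a$ and at most $s_a(y_a)\le y_a$, so $x^t$ is an edge rule. Write $\mathrm{gft}_t$ and $\mathrm{rev}_t$ for its gains and revenue.

**Two statistics.** With $y$ fixed and expectations taken over the seed, define
$$R_t(y)=\frac{\mathbb E[W\mid\rho=1]-\mathbb E[W\mid\rho=0]}{2\delta^2},$$
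$$P_t(y)=tW_t(y)-(1-t)\,\frac{\mathbb E[W\mid\theta=\delta]-\mathbb E[W\mid\theta=0]}{\delta}.$$
Their sensitivities are at most $\delta^{-2}$ and $2/\delta$, respectively. The first tracks revenue on every profile, and we use it to enforce the budget. The second is accurate only on typical profiles, but it is stable enough to choose $t$.

**Lemma 3.2.** *For every sample, profile and $t\in\mathbb G$, $\ |\mathrm{rev}_t(y)-R_t(y)|=O(\delta r)$.*

**Lemma 3.3.** *Under (3.1), with probability at least $1-1/(2d)$ over $y\sim D$, simultaneously for all $t\in\mathbb G$,*
$$|(1-t)\,\mathrm{gft}_t+t\,\mathrm{rev}_t-W_t|+|P_t-t\,\mathrm{rev}_t|=O(\delta r\ln d).$$

## 4 From the Stable Frontier to a Safe Mechanism

Shortfalls will be covered by a *reserve rule*. Let $J=\lceil\log_2d\rceil$ and $\ell=16(J+1)^2$. Independently for each agent, draw $j$ uniformly from $\{0,\dots,J\}$ and set her price to $\max\{p\in\mathbb G:\widehat T_a(p)\ge2^{-j}\}$. She bids this price if her report reaches it, and is absent otherwise.

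Matching by these bids is an edge rule in which each selected edge earns its positive weight. Its revenue $Q(y)$ is therefore an average of functions $W$. In particular, $Q$ has sensitivity at most $1$ and satisfies (2.1).

**Lemma 4.1.** *Under (3.1), $\ \mathbb E_DQ\ge(\mathbb E_D\mathrm{fb}-16\delta r)/\ell$.*

Extend $x^t$, $R_t$ and $P_t$ to $t\in\mathbb T=\{0,\delta^2,\dots,1\}$ by linear interpolation between neighboring points of $\mathbb G$. This preserves Lemma 3.2 and the sensitivity bounds. Let $\Gamma=C_0\,\delta r\ln d$, where $C_0$ is a large universal constant.

> **Algorithm 1: Safe second-best mechanism**
>
> From the samples, construct the rules $x^t$ and the reserve rule. On rounded reports $y$:
>
> 1. Define probabilities $\omega_t\propto\exp\big(-|P_t(y)-3\Gamma|/(\delta r)\big)$ for $t\in\mathbb T$.
> 2. Compute $\overline R=\sum_t\omega_tR_t(y)$ and
> $$H=[-\overline R]_++\Big[\frac{\mathrm{fb}(y)}{2\ell}-Q(y)\Big]_++\ell\,\Gamma .$$
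> 3. Set $\beta=\min\{1,H/Q(y)\}$, with $\beta=1$ if $Q(y)=0$.
> 4. Run the trimmed mixture with weight $\beta$ on the reserve rule and $(1-\beta)\omega_t$ on $x^t$.
> 5. Charge the payments of Lemma 2.1.

**Algorithm analysis.** Step 1 seeks a multiplier whose revenue is slightly positive at the reported profile. Steps 2 and 3 give the reserve enough weight to pay for any certified deficit and for trimming. Only the efficiency guarantee needs accurate samples.

**Lemma 4.2.** *For every sample and every profile, the rule in Step 4 has nonnegative revenue.*

**Lemma 4.3.** *Under (3.1), its expected gains are at least $\mathrm{SB}-O(\delta r\log^5d)$.*

Choose $K=\lceil C_1r\ln^5d/\varepsilon\rceil$ for a large constant $C_1$. Then $8\le K\le r^{1/3}$ whenever $2C_1r^{2/3}\ln^5d\le\varepsilon\le r$. Lemmas 2.1, 4.2 and 4.3 give part 1 of Theorem 1.1.

**Theorem 4.4 (Upper bound).** *For $Chr^{2/3}\log^5d\le\varepsilon\le hr$, Algorithm 1 uses $O(drh^2\varepsilon^{-2}\log^{10}d\,\log(d/\gamma))$ samples per agent and is always safe. For every Borel product distribution with types in $[0,h]$, its GFT is at least $\mathrm{SB}(D)-\varepsilon$ with probability $1-\gamma$.*

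**Computational complexity.** Algorithm 1 uses exact expectations over seeds. Given real arithmetic and a maximum-weight oracle for $\mathcal F$ with our tie-breaking, averaging over polynomially many fixed seeds makes it run in polynomial time. For any data, this version keeps all the guarantees, on all profiles at once, except with probability $\gamma$ over the seeds (Appendix C). Unconditional safety is claimed only for the exact version.

## 5 The Lower Bounds

We return to unrounded markets with no excluded agent. Each uncertain agent below has a *low* and a *high* type, differing by $w_a$. Write $y^{a\downarrow}$ and $y^{a\uparrow}$ for the profiles in which she is switched to these types, and $x_a$ for her probability of trading. DSIC and ex-post IR force total utility to be at least
$$U(y)=\sum_{a\text{ high}}w_a\,x_a(y^{a\downarrow}).$$
Thus a mechanism without deficits satisfies
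$$U(y)\le\mathrm{gft}(y)\qquad\text{at every profile in the support.}\tag{5.1}$$
Theorems 5.1 and 5.3 use only (5.1), so they also cover mechanisms that keep a surplus. Conversely, a monotone rule that serves no type below the low one leaves total utility exactly $U$ under threshold payments.

**Deficit pairs.** A *deficit pair* is an isolated edge whose endpoints have independent types uniform on $\{1/8,1\}$. Efficient trade has expected gains $5/16$ and expected revenue $-1/8$. Trading only when both are high has expected revenue $1/4$. These pairs fix the shadow price of the budget. Adding stars with rare buyers gives the sample bound.

**Theorem 5.1 (Samples).** *For $r\ge9$, $d\ge2r$ and $\varepsilon\le chr$, there is a star forest on which any learner with safe outputs needs $\Omega(drh^2/\varepsilon^2)$ samples per agent to achieve $\mathrm{SB}-\varepsilon$ with probability $2/3$.*

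**Code markets.** Let $k$ be a large multiple of $4$, and put $\kappa=k/4$. Take $k$ stars, each with one seller of cost $0$ and $k^3$ buyers whose values are uniform on $\{1/2,1\}$. A *transversal* selects one edge from each star. Given a family $\mathcal C$ of transversals, the feasible matchings are the subsets of its members. Let $\phi(y)$ be the least number of low buyers in a member of $\mathcal C$.

**Lemma 5.2.** *For large $k$, some family $\mathcal C$ satisfies $\kappa\Pr[\phi=\kappa]-\mathbb E|\phi-\kappa|\ge k/20$.*

Serving a low buyer creates a rent at the profile where she is high. Under efficient trade, that profile has $\phi$ smaller by one. The atom at $\kappa$ therefore correlates rents with the event $\phi\ge\kappa$ at scale $k$. We combine $k^2$ code markets with enough deficit pairs to absorb their expected revenue.

**Theorem 5.3 (Accuracy).** *For infinitely many $r$, there are a market with $d=O(r^2)$ and a product distribution on which every safe mechanism loses $\Omega(hr^{2/3})$ relative to the second best.*

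Finally, truthfulness in expectation cannot be strengthened to universal truthfulness.

**Proposition 5.4.** *For every $r$, there are a market with $d=4r$ and a product distribution for which $\mathrm{SB}\ge\frac{49}{160}hr$, while every lottery over deterministic DSIC, ex-post-IR, deficit-free mechanisms has GFT at most $\frac7{24}hr+h\sqrt r$.*

## A Proofs for Section 2

**Proof of Lemma 2.1.** Let $x_a=\sum_{e\ni a}x_e$ and $u_a(y)=\delta\sum_{z<y_a}x_a(z,y_{-a})$, so that $\mathrm{rev}=\mathrm{gft}-\sum_au_a$. If $\mathrm{gft}(y)=0$, nobody trades, every $u_a$ is zero, and we make no transfers.

Otherwise, draw $N$, put $g(N)=\sum_{e\in N}g_e(y)\ge0$, and charge
$$\pi_a=y_a\mathbf 1\{a\text{ trades}\}-u_a(y)\,\frac{g(N)}{\mathrm{gft}(y)}.$$
The expected charge is $y_ax_a-u_a$. This is Myerson's payment for the monotone step allocation, so the mechanism is DSIC. Realized utility is nonnegative because true types are at least rounded types.

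Realized revenue is $g(N)\,\mathrm{rev}(y)/\mathrm{gft}(y)\ge0$. Pay it to $a_0$, whose report is ignored. Finally, rounding down only lowers the gain of an edge. ∎

**Proof of Lemma 2.2.** Trimming preserves feasibility by downward closure, and gives $x_e=\sum_k\underline w_{k,e}x^k_e$. The coefficients do not depend on the endpoints' reports. This proves monotonicity and, by (2.2), the formula for $\mathrm{rev}_e$. Both inequalities follow from $\mathrm{rev}^k_e\le g_ex^k_e$, $\ g_ex_e^k\ge0$, and $\sum_eg_ex_e^k\le\mathrm{fb}$. ∎

## B Proofs for Section 3

**Proof of Lemma 3.1.** The value of the majorant at $\widehat T_a(p)$ is
$$\mathbb E_{\widehat D_a}[s_a(y_a)\mathbf 1\{y_a\ge p\}]\ge L_a(p).\tag{B.1}$$
Equality holds if $p$ is the least point of a level set with positive score. For such $p$, subtract (B.1) at $p+\delta$, taking $L_a(1+\delta)=0$. With probabilities under $\widehat D_a$, this gives
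$$s_a(p)\Pr[y_a=p]\le L_a(p)-L_a(p+\delta)\le p\Pr[y_a=p].$$
Hence $s_a(z)\le z$ for all $z$. Scores are nonnegative because the majorant is nondecreasing.

A nondecreasing function from $\mathbb G$ to $[0,1]$ that vanishes below $p$ is a mixture, of mass at most one, of indicators with thresholds at least $p$. By (3.1), its expectations under $D$ and $\widehat D_a$ differ by at most $\delta T_a(p)+\eta$. Each function in (a) is a difference of two such functions and has $\widehat D_a$-mean zero. This proves (a). In the same way, (B.1) holds under $D$ for every $p$, with error $2\delta T_a(p)+2\eta$.

For (b), let $Y_a$ be the unrounded type, and let $I\subseteq[0,1]$ be an upper interval with left endpoint $p'$. The conditional probability of $Y_a\in I$ given $y_a$ is a convex combination of two threshold indicators, with thresholds in $\mathbb G\cup\{1+\delta\}$ that are at least $p'-\delta$. Since also $Y_a\le y_a+\delta$,
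$$\mathbb E[s_a(y_a)\mathbf 1_I]\ge\mathbb E[((1-t)Y_a+tp')\mathbf 1_I]-3\delta\Pr[I]-2\eta .$$

The interim allocation $X_a$ of $M$ is nondecreasing, and the interim payment is at most $Y_aX_a(Y_a)-\int_0^{Y_a}X_a$. When $X_a=\mathbf 1_I$, this expression equals $p'\mathbf 1_I$. Integrating the last display over $I=\{X_a>v\}$, for $v\in[0,1]$, gives
$$\mathbb E[s_aX_a]\ge\mathbb E[(1-t)Y_aX_a+t\pi_a]-3\delta\,\mathbb EX_a-2\eta .$$
Sum over agents and subtract $\mathbb E|N_M|$. The errors total at most $8\delta r$. The left side becomes the expected score weight of $M$'s matching. This is at most $\mathbb EW_t+1$, where the $1$ allows for an edge at $a_0$. ∎

**Regular thresholds.** Fix $t$ and $y$. Let $p_a$ be the least report with which $a$ would trade if she were regular, keeping the rest of the seed and the other reports fixed. Set $p_a=\infty$ if there is none. We use three properties.

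- The threshold $p_a$ depends on neither $y_a$, nor $z_a$, nor her role.
- A finite $p_a$ is a breakpoint. Indeed, a winning bid is positive, bids are at most scores, and $\sigma_a$ is constant on level sets of $s_a$.
- If $a$ trades in any role, then $y_a\ge p_a$, because her regular bid is at least her actual bid.

For quantities $\varphi_a$ that do not depend on $a$'s role, write
$$\langle\varphi\rangle=\sum_a\mathbb E_{\rm seed}[\varphi_a\mathbf 1\{y_a\ge p_a\}].$$
Counting regular traders gives $(1-4\delta)\langle1\rangle\le2r$, so $\langle1\rangle\le4r$.

Suppose each trader contributes a number in $[-1,1]$, which equals $\varphi_a$ when she is regular. An agent is not regular with probability $4\delta$, independently of $p_a$. Therefore
$$\big|\mathbb E[\text{total contribution}]-\langle\varphi\rangle\big|\le8\delta\langle1\rangle\le32\delta r.\tag{B.2}$$
For a fixed seed, each trader pays a threshold in $[0,1]$, and $|N|$ is half the number of traders. Thus, on every profile,
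$$\mathrm{gft}_t=\langle y-\tfrac12\rangle\pm O(\delta r),\qquad\mathrm{rev}_t=\langle p-\tfrac12\rangle\pm O(\delta r).\tag{B.3}$$

**Proof of Lemma 3.2.** Fix all other bids, and write $W(b)=\text{const}+[b-\tau]_+$ as a function of $a$'s bid. Then
$$\mathbb E\,W(b+\xi_a)-W(b)=\int_0^{\delta\ln d}\mathbf 1\{b+v>\tau\}\,e^{-v/\delta}\,dv .$$
The right side is $\delta$ times the probability that the bid $b+\xi_a$ wins and $\xi_a<\delta\ln d$. The last condition fails with probability $1/d$.

The parameter $\rho$ enters only through the conditionally independent variables $\chi_a$. Hence $\frac{d}{d\rho}\mathbb E[W\mid\rho]$ is the sum, over agents, of the expected effect of switching $\chi_a$ from $0$ to $1$. This switch adds $\xi_a$ to an upper probe's bid and removes it from a lower probe's bid. Integrating over $\rho$ and dividing by $2\delta^2$, we obtain
$$R_t=\sum_a\Big(\tfrac12\Pr[y_a\ge p_a]-\Pr[\min\{y_a,z_a\}\ge p_a]\Big)\pm1 .$$
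For finite $p_a$ we have $\Pr[z_a\ge p_a\mid p_a]=1-p_a$. The sum therefore equals $\langle p-\frac12\rangle$, and (B.3) completes the proof. ∎

**Proof of Lemma 3.3.** Let $f_a(y_a,p_a)$ be either function from Lemma 3.1(a), or its negative. It is zero if $p_a=\infty$. Put
$$v_a=\delta f_a(y_a,p_a)-6\delta^2\mathbf 1\{y_a\ge p_a\},$$
so that $|v_a|\le2\delta\mathbf 1\{y_a\ge p_a\}$. Let $Z$ be the set of absent agents. The event $a\in Z$ has probability $\delta$ and is independent of $p_a$. Hence, for every $y$,
$$\delta^2\langle f\rangle-6\delta^3\langle1\rangle=\mathbb E_{\rm seed}\sum_{a\in Z}v_a .\tag{B.4}$$

Now draw $y\sim D$, and condition on the seed and on the types outside $Z$. This fixes $p_a$ for every $a\in Z$, while the types in $Z$ remain independent. Using $e^v\le1+v+v^2$ and Lemma 3.1(a),
$$\mathbb Ee^{v_a}\le1+(2-6+4)\,\delta^2T_a(p_a)+2\delta\eta=1+2\delta\eta .$$
Multiply over $Z$ and then average over $Z$:
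$$\mathbb E\exp\Big(\sum_{a\in Z}v_a\Big)\le(1+2\delta^2\eta)^d\le e^{2\delta^3r}.$$
Jensen's inequality, (B.4) and $\langle1\rangle\le4r$ give $\mathbb E_y\exp(\delta^2\langle f\rangle)\le e^{26\delta^3r}$. Thus
$$\Pr\big[\langle f\rangle>26\delta r+u/\delta^2\big]\le e^{-u}.$$

Write $\approx$ for equality up to $O(\delta r\ln d)$. Take $u=O(\ln d)$, recall that $\delta^{-2}\le\delta r$, and apply a union bound over the $4(K+1)$ choices of $f$ and $t$. With probability at least $1-1/(2d)$, for every $t\in\mathbb G$,
$$\langle(1-t)y+tp\rangle\approx\langle s\rangle,\qquad\langle y\rangle\approx\langle\mu\rangle .\tag{B.5}$$

Bids never exceed scores, and regular bids are within $O(\delta\ln d)$ of scores. Restricting the noiseless optimal matching to regular agents therefore shows $\mathbb E_{\rm seed}W\approx W_t$. By (B.2), also $\mathbb E_{\rm seed}W\approx\langle s-\frac12\rangle$. Together with (B.3) and (B.5), this bounds the first term in the lemma.

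For the second term, $W$ is piecewise affine in $\theta$. Its derivative is the sum over traders of $\mu_a-s_a$, evaluated at the reports used in their bids. Since $\theta$ is uniform, the difference quotient in $P_t$ is the expectation of this sum. By (B.2), it is $\approx\langle\mu-s\rangle$. Finally, (B.5) and (B.3) give
$$P_t\approx t\langle s-\tfrac12\rangle-(1-t)\langle y-s\rangle\approx t\langle p-\tfrac12\rangle\approx t\,\mathrm{rev}_t .\qquad∎$$

## C Proofs for Section 4

**Proof of Lemma 4.1.** Suppose $T_a(z)\ge16\eta$. By (3.1), $\widehat T_a(z)\ge\frac34T_a(z)\ge1/d$. Choose $j\le J$ with $2^{-j}\le\widehat T_a(z)<2^{1-j}$. The corresponding price $p$ satisfies $p\ge z$ and $\widehat T_a(p)\ge\frac38T_a(z)$. Applying (3.1) again gives $T_a(p)\ge T_a(z)/4$. So $a$ bids at least $z$ with probability at least $T_a(z)/\sqrt\ell$.

Cap each type at the largest $z$ with $T_a(z)\ge16\eta$, which exists because $16\eta\le1$. Each cap binds with probability less than $16\eta$, so capping lowers $\mathbb E\,\mathrm{fb}$ by at most $16\delta r$.

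The reserve bids stochastically dominate the capped types with each agent kept independently with probability $1/\sqrt\ell$. Under this thinning, each edge of the capped first-best matching survives with probability $1/\ell$. Monotonicity of $W$ gives the claim. ∎

**Proof of Lemma 4.2.** If $\beta(y)=1$, only reserve edges have positive weight, and each has nonnegative revenue. So assume $\beta(y)<1$. Then $\beta Q=H<Q$, which implies $\mathrm{fb}\le4\ell Q$.

Let primes denote values at a profile that differs from $y$ in two reports. Each $P_t$ moves by at most $4/\delta$, so
$$|\ln(\omega_t'/\omega_t)|\le\frac8{\delta^2r}\le8\delta .$$
Each $R_t$ moves by at most $2/\delta^2\le2\delta r$, and $|R_t|=O(r)$ by Lemma 3.2. It follows that $|H'-H|=O(\delta r)$. Also $|Q'-Q|\le2$.

We have $\beta'Q'\le H'$, with equality if $\beta'<1$. Comparing with $\beta Q=H$, separately for $\beta'\ge\beta$ and $\beta'<\beta$, gives
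$$|\beta'-\beta|\le\frac{|H'-H|+2}{Q}\le\zeta,\qquad\text{where }\zeta=O(\delta r/Q).$$
Trimming thus lowers the reserve's weight by at most $\zeta$, and the weight of $x^t$ by at most $\omega_t(\zeta+8\delta)$. By Lemma 2.2, its cost in either revenue or gains is at most
$$(2\zeta+8\delta)\,\mathrm{fb}=O(\ell\delta r).\tag{C.1}$$
Using Lemma 3.2, revenue is at least
$$\beta Q+(1-\beta)\overline R-O(\ell\delta r)\ge\ell\,\Gamma-O(\ell\delta r).$$
The implied constants do not depend on $C_0$, so this is nonnegative when $C_0$ is large. ∎

**Proof of Lemma 4.3.** Let $n=\mathbb E\,\mathrm{fb}$ and $q=\mathbb EQ$. Rounding and the exclusion of $a_0$ give $\mathrm{SB}\le n+2\delta r+1$. Gains are always nonnegative, so the lemma is immediate if $n\le100\ell^2\Gamma$. Assume otherwise. Then $\Gamma\le r$, and Lemma 4.1 gives $\mathrm{SB}\le2\ell q$ and $q\ge99\ell\Gamma$.

Apply Lemma 3.1(b) to budget-feasible mechanisms approaching the second best, and to the reserve rule. This yields $\mathbb EW_t\ge\max\{(1-t)\mathrm{SB},q\}-9\delta r$.

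Now use Lemma 3.3, and apply (2.1) to $Q$, $\mathrm{fb}$ and each $W_t$. For large $C_0$, with probability at least $1-1/d$ over $y$, we have $|Q-q|\le\Gamma$, $\ |\mathrm{fb}-n|\le\Gamma$, and for all $t\in\mathbb T$,
$$|P_t-t\,\mathrm{rev}_t|\le\Gamma,\qquad(1-t)\,\mathrm{gft}_t+t\,\mathrm{rev}_t\ge\max\{(1-t)\mathrm{SB},q\}-\Gamma .\tag{C.2}$$
Passing from $\mathbb G$ to $\mathbb T$ costs only $O(\delta r)$, because it changes $t$ by at most $\delta$. Fix such a profile.

By (C.2), $P_0\le\Gamma$, $\ P_1\ge q-2\Gamma\ge3\Gamma$, and $|P_t|\le2r$. Consecutive values of $P_t$ on $\mathbb T$ therefore differ by at most $4\delta r$, so some $t$ has $|P_t-3\Gamma|\le4\delta r$.

Call $t$ *good* if $|P_t-3\Gamma|\le\Gamma$. The other values of $t$ have total weight at most $(K^2+1)e^4d^{-C_0}\le1/d$.

For good $t$, (C.2) gives $\Gamma\le t\,\mathrm{rev}_t\le5\Gamma$. Hence $\mathrm{rev}_t>0$, and
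$$(1-t)\,\mathrm{gft}_t\ge(1-6\Gamma/q)\max\{(1-t)\mathrm{SB},q\}>0 .$$
So $t<1$ and $\mathrm{gft}_t\ge\mathrm{SB}-12\ell\Gamma$.

Averaging over $t$ and using Lemma 3.2 gives $\overline R\ge-O(\delta r)$. Since $\mathrm{fb}\le2\ell Q$, it follows that $H\le2\ell\Gamma<Q$. Shifting weight to the reserve therefore costs at most $\beta\,\mathrm{fb}\le4\ell^2\Gamma$, and trimming costs (C.1). The exceptional multipliers and profiles each cost at most $r/d\le1$ in expectation. The total loss is $O(\ell^2\Gamma)=O(\delta r\log^5d)$. ∎

**Polynomial-time version.** Generate each $\chi_a$ by comparing $\rho$ with a uniform variable, so that $\rho$ and $\theta$ can be overwritten within a seed. Each of $\mathrm{gft}_t$, $\mathrm{rev}_t$, $R_t$, $P_t$ and $Q$ is then the mean of a polynomially bounded function of the seed, computable with polynomially many oracle calls.

Draw $\mathrm{poly}(d,\log(1/\gamma))$ seeds once, and replace the seed distribution by the uniform distribution on them. By Hoeffding's inequality and a union bound over the $(K+1)^d$ profiles, all these quantities change by at most $1$, with probability at least $1-\gamma$. The error terms above absorb this change.

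The edge-rule property, the sensitivity bounds and the reserve's revenue identity hold seed by seed. Each trimmed weight is a minimum over $(K+1)^2$ profiles, and each payment uses at most $K+1$ allocations. The running time is therefore polynomial.

## D Proofs for Section 5

Let $\mathcal L=\frac76\mathrm{GFT}-\frac16\mathbb EU$. By (5.1), $\mathrm{GFT}\le\mathcal L$. Charging each rent to the low type that generates it expresses $\mathcal L$ as an expected sum of scores of executed trades. In a deficit pair, a trade scores:

- $\frac76$ if both agents are high;
- $\frac76\cdot\frac18-\frac16\cdot\frac78=0$ if exactly one is low;
- a negative amount if both are low.

**Proof of Theorem 5.1.** Let $r'=\lfloor r/9\rfloor$. Take $r-r'$ deficit pairs and $r'$ stars. Each star has a seller of cost $0$ and $k=1+\lfloor(d-2r)/r'\rfloor$ buyers, so $kr'=\Omega(d)$. Add isolated agents to reach $d$.

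Put $p=1/(6k)$, and let $\nu\le1/2$. A star buyer $a$ has a hidden sign $\zeta_a\in\{\pm1\}$. Her value is $1/8$ (low) with probability $p$, is $1$ (high) with probability $p(1+\zeta_a\nu)$, and is $0$ otherwise. The respective scores are $-\frac7{48}\zeta_a\nu$, $\ \frac76$ and $0$.

Serving a buyer of highest positive score in each star is monotone and earns total expected revenue in $[0,r']$. By randomizing over zero-score trades, the pairs can earn any expected revenue in $[-r',0]$. So some maximizer of $\mathcal L$ has zero expected revenue, and $\mathrm{SB}\ge\max\mathcal L$.

Consider the event that $a$ is low and the other buyers in her star have value $0$. It has probability at least $p/2$. Let $\mathrm{err}_a$ be the conditional probability, given this event, that the output mechanism makes the wrong decision for $a$. Every safe mechanism satisfies
$$\mathrm{SB}-\mathrm{GFT}\ge\max\mathcal L-\mathcal L\ge\frac{7\nu p}{96}\sum_a\mathrm{err}_a .$$

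Draw the signs uniformly. The conditional law of the profile does not depend on $\zeta_a$, and the two laws of the samples have KL divergence $O(mp\nu^2)$. If $m\le c'k/\nu^2$ for a small constant $c'$, Pinsker's inequality gives $\mathbb E\,\mathrm{err}_a\ge0.45$ for every $a$.

The average error then exceeds $0.1$ with probability greater than $1/3$, and in that case the loss is $\Omega(\nu r')$. Taking $\nu$ to be a large constant times $\varepsilon/r'$ shows that $m=\Omega(kr'^2/\varepsilon^2)=\Omega(dr/\varepsilon^2)$. ∎

**Proof of Lemma 5.2.** Let $F(j)=\Pr[\mathrm{Bin}(k,\frac12)\le j]$. Comparing consecutive binomial coefficients gives
$$F(j-1)\le\frac{j}{k-j+1}F(j).\tag{D.1}$$
Let $\mathcal C$ consist of $\lceil1/F(\kappa)\rceil$ independent uniform transversals.

By Hoeffding's inequality, with probability $1-o(1)$ the fraction of low buyers in every star is within $k^{-5/4}$ of $1/2$. On such a profile, a random transversal shows each pattern of low and high buyers with probability $(1+o(1))2^{-k}$, uniformly over patterns. Over both $\mathcal C$ and $y$, therefore,
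$$\Pr[\phi\le\kappa]\ge1-e^{-1}-o(1),\qquad\Pr[\phi<\kappa]\le\tfrac13+o(1).$$

For each fixed $u\in(0,1/8)$, (D.1) gives $F(\kappa-uk)/F(\kappa)\to0$ and $F(\kappa+uk)/F(\kappa)\to\infty$. Hence $\Pr[|\phi-\kappa|>uk]\to0$, and so $\mathbb E|\phi-\kappa|=o(k)$. Since $\frac14(1-e^{-1}-\frac13)>\frac1{20}$, some $\mathcal C$ satisfies the claim. ∎

**Proof of Theorem 5.3.** In a code market, efficient trade has gains $k-\phi/2$ and expected rents $\mathbb E\phi/2$. Take $k^2$ independent code markets from Lemma 5.2 and $\lfloor8k^2(k-\mathbb E\phi)\rfloor$ deficit pairs, with no constraint across components. Then $k^3\le r\le9k^3$ and $d=O(k^6)$. Efficient trade has expected revenue in $[0,1/8)$, so $\mathrm{SB}=\mathbb E\,\mathrm{fb}$.

Fix a mechanism satisfying (5.1). Let $L_j$ be its expected loss in component $j$, let $L=\sum_jL_j$, and let $U_j$ be that component's part of $U$. The slack $V=\mathrm{fb}-U$ is nonnegative.

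*Step 1: the mean slack is small.* In a deficit pair, each wrong decision loses at least $1/8$. Hence
$$\mathbb E|U_j-U_j^*|\le14L_j,\tag{D.2}$$
where $U_j^*$ is the rent under efficient trade.

In code market $j$, suppose the outcome serves $\lambda_j$ low buyers and leaves $\nu_j$ sellers unmatched. Then $\lambda_j+\nu_j\ge\phi_j$, and the loss is $\frac12[\nu_j+(\lambda_j+\nu_j-\phi_j)]$. Therefore
$$\mathbb E|\lambda_j-\phi_j|\le2L_j,\qquad\Pr[\text{outcome in }j\text{ is inefficient}]\le2L_j.\tag{D.3}$$
Low and high types are equally likely. So for any function $\Xi$ of the profile,
$$\mathbb E[\Xi\,U_j]=\tfrac12\,\mathbb E\sum_{a\text{ low and served in }j}\Xi(y^{a\uparrow}).\tag{D.4}$$
Taking $\Xi=1$ and using (D.2) and (D.3), we get $\mathbb EV\le\frac18+14L$.

*Step 2: a test function.* For each code market let $\psi_j=\mathbf 1\{\phi_j\ge\kappa\}-\Pr[\phi\ge\kappa]$. Let $\Psi$ be $\sum_j\psi_j/(2k)$, clipped to $[-1,1]$.

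Since $\psi_j$ takes at most two values and has mean zero, we can write $\Psi=\alpha_j+\beta_j\psi_j$. Here $\alpha_j$ and $\beta_j$ depend only on the other code markets, $|\alpha_j|\le1$, and $0\le\beta_j\le1/(2k)$. By Chebyshev's inequality, $|\sum_{i\ne j}\psi_i|\le k$ with probability at least $3/4$. In that case $\beta_j=1/(2k)$, so $\mathbb E\beta_j\ge3/(8k)$.

*Step 3: rents are negatively correlated with $\Psi$.* Since $\alpha_j$ is independent of $\phi_j$, (D.4) and (D.3) give
$$\mathrm{Cov}(\alpha_j,U_j)=\tfrac12\mathbb E[(\alpha_j-\mathbb E\alpha_j)(\lambda_j-\phi_j)]\le2L_j .$$

If the outcome in $j$ is efficient, raising any of its $\phi_j$ served low buyers reduces $\phi_j$ by exactly one. The sum of $\psi_j(y^{a\uparrow})$ over these buyers is then
$$\phi_j\big(\mathbf 1\{\phi_j>\kappa\}-\Pr[\phi\ge\kappa]\big).$$
This expression is independent of $\beta_j$. Its mean is at most $-\kappa\Pr[\phi=\kappa]+\mathbb E|\phi-\kappa|\le-k/20$. If the outcome is inefficient, the sum differs from the expression by at most $2k$. By (D.3) and (D.4),
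$$\mathrm{Cov}(\beta_j\psi_j,U_j)=\mathbb E[\beta_j\psi_jU_j]\le-\frac12\cdot\frac3{8k}\cdot\frac k{20}+L_j=-\frac3{320}+L_j .$$

For a deficit pair, $U_j^*$ is independent of $\Psi$, so (D.2) gives $\mathrm{Cov}(\Psi,U_j)\le28L_j$.

*Step 4: conclusion.* By (2.1), $\mathrm{Var}(\mathrm{fb})=O(k^3)$, so $|\mathrm{Cov}(\Psi,\mathrm{fb})|=O(k^{3/2})$. Summing Step 3 over components, and using $V\ge0$ and $|\Psi|\le1$, we obtain
$$\frac{3k^2}{320}-28L-O(k^{3/2})\le\mathrm{Cov}(\Psi,V)\le2\,\mathbb EV\le\frac14+28L .$$
Hence $L=\Omega(k^2)=\Omega(r^{2/3})$. ∎

**Proof of Proposition 5.4.** Take one block of $r$ deficit pairs and a second block of $r$ isolated edges with known gain $7/24$. A feasible matching may use only one block. Run the first block efficiently with probability $7/10$, and the second otherwise. Expected revenue is zero, and GFT is $49r/160$.

Now fix a deterministic DSIC, ex-post-IR mechanism without deficits. Let $\mathcal E$ be the event that it trades in the first block, and let $G_1$ be its gains there. On $\mathcal E$, (5.1) gives $U\le G_1$. Outside $\mathcal E$, monotonicity gives $U=0=G_1$.

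Let $X\sim\mathrm{Bin}(r,1/4)$ count the pairs with two high agents. The scores listed at the start of this appendix give
$$\mathbb EG_1\le\mathbb E\big[\tfrac76G_1-\tfrac16U\big]\le\tfrac76\,\mathbb E[X\mathbf 1_{\mathcal E}]\le\tfrac7{24}\,r\Pr[\mathcal E]+\sqrt r .$$
The second block contributes at most $\frac7{24}r(1-\Pr[\mathcal E])$. Adding the two bounds and averaging over the lottery proves the claim. ∎
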